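# How Many Cutting-Planes Must Be Retained?

Claude

*Autonomous unpublished manuscript*

### Abstract

We study how many cuts must be held at one time in order to prove that a system has no solution. The original rows are always available, no new variables are introduced, and the proof may have any length.

With unrestricted coefficients, one retained cut suffices for every infeasible linear complementarity system with a bounded relaxation, and hence for every infeasible zero-one program.

Our main result is that this fails badly for coefficients of moderate size. For infinitely many $N$ we give an explicit unsatisfiable system of polynomially many clauses, of width at most 15, in $N$ zero-one variables. Every cutting-plane refutation of it that retains at most $s$ inequalities, with integer coefficients of absolute value at most $W$, satisfies

$$(s+2)\log_2(2NW+1)\ \ge\ N^{1/270}.$$

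The bound covers the rules of Jeroslow, Blair and Chvátal, together with all sound inferences from the retained inequalities. In particular, Cutting Planes with polynomially bounded coefficients requires inequality space $N^{\Omega(1)}$ on formulas of constant width.

#### Key Words:

1. Cutting-planes
2. Complementarity
3. Deletion of cuts
4. Space complexity of proofs

---

Jeroslow [15], extending results of Balas [2] and Blair [5], showed that two rules of deduction yield every valid inequality of a bounded complementarity system. His derivations pass through complete descriptions of a sequence of intermediate convex hulls. A cutting-plane method can keep only a limited number of cuts, so we ask how much of this completeness survives when the others are thrown away.

For proofs of infeasibility, the answer depends on the size of the coefficients. If they are unrestricted, only the latest cut need be kept (Theorem 1 below). Our main result (Theorem 8, with Corollary 9) gives zero-one programs in $N$ variables that require $N^{1/600}$ retained cuts whenever the coefficients are integers bounded by $2^{N^{1/600}}$, however many steps are taken.

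The closest earlier work is that of Galesi, Pudlák and Thapen [9], who used the notion of space from [1], [8]. They showed that five stored inequalities suffice for Chvátal's rule [6] on zero-one systems, using exponentially large coefficients. For coefficients bounded by a constant they obtained a superconstant lower bound, on a formula with exponentially many clauses. To our knowledge, no superconstant bound was known for polynomially bounded coefficients, or for formulas of constant width. The trade-offs between length and space in [7], [11], [14] place no restriction on sufficiently long proofs.

We use three outside results: the existence of cubic expanders, the hypercontractive inequality, and Reimer's inequality. Each is stated where it is needed.

## Section 1. Motivation and Preliminary Results

Consider the constraints

$$\text{(GLC)}\qquad Cy+Dz\ge b,\qquad y,z\ge 0,\qquad y\cdot z=0,$$

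with $y,z\in\mathbb R^r$ and $r\ge1$. Let $P$ be the polyhedron obtained by dropping the last condition.

A *derivation with $s$ retained cuts* keeps a pool of inequalities, initially empty. In one step we choose $j$ and add an inequality that holds at all points of $P$ satisfying the pool and $y_jz_j=0$. We then discard inequalities so that at most $s$ remain. Under the boundedness hypothesis of [15, Theorem 9], the inequalities that may be added are those which Jeroslow's rules yield from the single pair $j$. The derivation is a *refutation* if no point of $P$ satisfies the last pool.

**Theorem 1:** If $P$ is bounded and (GLC) has no solution, then it has a refutation with one retained cut and fewer than $4\cdot2^r$ steps.

**Proof:** We use the following consequence of compactness.

(1) If $g,f$ are affine, $g\ge0$ on a compact set, and $f>0$ at those of its points where $g=0$, then $g+\lambda f>0$ on the set for all small $\lambda>0$.

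Put $D_j=\{y_jz_j=0\}$. Call affine functions $f_0=1,f_1,\dots,f_T=-1$ a *chain* for a face $\Phi$ of $P$ if, for each $t<T$, there is $j(t)$ such that

$$f_{t+1}>0\quad\text{on}\quad \Phi\cap D_{j(t)}\cap\{f_t\ge0\}.$$

The empty face has a chain of length one. Suppose that $\Phi\cap\{y_i=0\}$ has a chain $(f_t)$ of length $T$, and that $\Phi\cap\{z_i=0\}$ has a chain $(f'_t)$ of length $T'$, with indices $j'(t)$. We claim that

$$1,\ g_0,\dots,g_T,\ g'_0,\dots,g'_{T'},\ -1,\qquad g_t=y_i+\lambda_tf_t,\quad g'_t=-z_i+\lambda'_tf'_t,$$

is a chain for $\Phi$, for suitable positive $\lambda_t,\lambda'_t$.

Choose the $\lambda_t$ forwards from $\lambda_0=1$. Clearly $g_0>0$ on $\Phi$. On $\Phi\cap D_{j(t)}\cap\{g_t\ge0\}$, the equation $y_i=0$ implies $f_{t+1}>0$. So (1) supplies $\lambda_{t+1}$.

Choose the $\lambda'_t$ backwards from $\lambda'_{T'}=1$. On $\Phi\cap D_{j'(t)}\cap\{g'_{t+1}\le0\}$, the equation $z_i=0$ implies $f'_t<0$. By (1), a small $\lambda'_t$ makes $g'_t<0$ on this whole set, as required.

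The two halves fit together, since $g_T=y_i-\lambda_T\ge0$ and $y_iz_i=0$ give $z_i=0$, hence $g'_0>0$. Finally, $g'_{T'}=-z_i-1$ is negative on $\Phi$.

The new chain has length $T+T'+3$. Every face on which one variable of each pair vanishes is empty, so induction gives a chain for $P$ of length $4\cdot2^r-3$.

Q.E.D.

Rotating a cut off a face, as in the first half of this proof, is a familiar device; see [3]. The second half stores an entire stack of earlier conclusions in one inequality, at different orders of magnitude. We shall show that some such growth of coefficients is unavoidable.

From now on we treat

$$\text{(IP)}\qquad Ax\ge b,\qquad x\in\{0,1\}^N,$$

which is (GLC) with $y=x$ and $z=1-x$. We write $P=\{x\in[0,1]^N\mid Ax\ge b\}$.

For positive integers $s,W$, an *$(s,W)$-refutation* of (IP) is a finite sequence of sets $S_t\subseteq\{0,1\}^N$, beginning with $\{0,1\}^N$ and ending with $\emptyset$, such that:

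(2) membership of $x$ in $S_t$ depends only on $H_tx$, where $H_t$ is an $s$ by $N$ integer matrix with entries of absolute value at most $W$;

(3) $\operatorname{conv}(S_t\setminus S_{t+1})\cap P=\emptyset$.

Thus $S_t$ consists of the points not excluded by what is remembered at time $t$. The dependence in (2) is arbitrary. For example, $S_t$ may be given by any proposition built from $s$ inequalities.

**Lemma 2:** Suppose that (IP) is refuted with $s$ retained inequalities, all having integer coefficients of absolute value at most $W$ and arbitrary right-hand sides. Write $P'$ for the part of $P$ satisfying the current pool. Suppose that each added inequality is one of the following:

1) a row of (IP), or an inequality true at all zero-one points satisfying the pool;

2) a Chvátal–Gomory cut for $P'$, with any multipliers;

3) an inequality valid for both $P'\cap\{cx\le c_0\}$ and $P'\cap\{cx\ge c_0+1\}$, where $c,c_0$ are integral and all $|c_j|\le W$.

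Then (IP) has an $(s+2,W)$-refutation.

**Proof:** Take the sets of zero-one solutions of the successive pools, followed by $\emptyset$. Discarding an inequality removes no points. In cases 1) and 2), and in the last step, the convex hull of the removed points misses $P$. In case 3), first remove the violating points with $cx\le c_0$, and then the others. Both removals satisfy (3), and each set involved depends on at most $s+2$ linear forms.

Q.E.D.

The rules of Jeroslow and Blair fall under case 3), with $c$ a unit vector.

We next describe the hard programs. They are parity contradictions whose variables are read from tables through pointers, a construction that goes back to Raz and McKenzie [19].

There are $h>0$ and an explicit infinite family of cubic graphs with the following property [17]. If the graph has $p$ vertices, every vertex set $\Gamma$ with $|\Gamma|\le p/2$ has an edge boundary $\partial\Gamma$ of size at least $h|\Gamma|$.

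Fix such a graph, with edge set $E$, and put $n=|E|$. Throughout, $n$ is sufficiently large, and asymptotic notation refers to $n\to\infty$. Fix a vertex $o$. The *parity equations* for $\zeta\in\{0,1\}^E$ require the sum over the edges at a vertex to be odd at $o$ and even elsewhere. They have no solution.

Put $M=n^{12}$. The program $(\mathrm{IP}_n)$ has, for each $e\in E$, variables $u_{ei},u'_{ei}$ for $0\le i\le M$ and $v_{ei}$ for $1\le i\le M$. Thus $N=n(3M+2)$. It has clauses of width at most two expressing

$$u_{e0}=0,\qquad u_{eM}=1,\qquad u_{ei}=u'_{ei}.\tag{4}$$

For each vertex, each choice of $a_e\in\{1,\dots,M\}$ on its three edges, and each choice of bits $\zeta_e$ violating its equation, there is also the clause

$$\bigvee_e\Big(\neg u_{e,a_e}\vee u_{e,a_e-1}\vee\neg u'_{e,a_e}\vee u'_{e,a_e-1}\vee(v_{e,a_e}\ne\zeta_e)\Big).\tag{5}$$

A clause is written as the inequality saying that its literals sum to at least one. By (4), each $e$ has an index $a_e$ with $u_{e,a_e-1}=0$ and $u_{e,a_e}=1$. By (5), the bits $v_{e,a_e}$ would then solve the parity equations. So $(\mathrm{IP}_n)$ is infeasible.

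For $K\subseteq E$, let $\Omega_K$ consist of all choices of a *pointer* $a_e\in\{1,\dots,M\}$ and a *table* $v_e\in\{0,1\}^M$ for each $e\in K$. Put $\Omega=\Omega_E$ and $\zeta_e=v_{e,a_e}$. A point $\omega\in\Omega$ gives a zero-one vector $x(\omega)$ satisfying (4), by setting $u_{ei}=u'_{ei}=1$ exactly when $a_e\le i$.

We write $\mu$ for uniform probability on any $\Omega_K$, and $\mu_R$ for uniform probability on a subset $R$. A *rectangle* is a product $X\times Y$ of a set of pointer vectors and a set of table vectors.

We need a signed measure under which violated clauses are nearly invisible. Its ingredients are known. The function $\psi$ below is Grigoriev's [13], and the analysis of rectangles in Lemmas 4, 5 and 7 adapts [10], [12], [16]. Related signed weights are used for bounds on length in [21].

Put $d=\lfloor hp/4\rfloor$, so that $d=\Theta(n)$ and $d\le n$. Let $\chi_T(\zeta)=(-1)^{\sum_{e\in T}\zeta_e}$, and define

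$$\psi(\zeta)=\sum_{|\Gamma|\le p/4,\ |\partial\Gamma|\le d}(-1)^{|\Gamma\cap\{o\}|}\chi_{\partial\Gamma}(\zeta),\qquad \nu(Z)=\sum_{\omega\in Z}\mu(\omega)\,\psi(\zeta(\omega)).$$

By expansion, the sets $\partial\Gamma$ in this sum are distinct. In particular $|\psi|\le2^n$.

An *assignment* $\rho$ gives values to the $\zeta_e$ in a domain of at most $d$ edges. Let $w(\rho)$ be the mean of $\psi$ over all $\zeta$ extending $\rho$. Call $\rho$ *consistent* if $w(\rho)>0$.

**Lemma 3:**

1) $w(\rho)$ is a non-negative integer. It is the mean of $w$ over the extensions of $\rho$ to any larger domain of size at most $d$.

2) If $\sigma$ is consistent and extends $\rho$, then $w(\sigma)\ge w(\rho)\ge1$.

3) A consistent assignment satisfies every parity equation whose edges lie in its domain.

**Proof:** Let $I$ be the domain of $\rho$. The sets $\Gamma$ with $|\Gamma|\le p/4$ and $\partial\Gamma\subseteq I$ form a group under symmetric difference. Indeed, the difference of two of them has size at most $p/2$ and boundary in $I$, so its size is at most $d/h\le p/4$.

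Now $w(\rho)$ is the sum over this group of the character $\Gamma\mapsto(-1)^{|\Gamma\cap\{o\}|}\chi_{\partial\Gamma}(\rho)$. It equals the order of the group if the character is trivial, and zero otherwise. The averaging property is immediate from the definition. Part 2) follows because the group grows with $I$. Part 3) follows by evaluating the character at single vertices.

Q.E.D.

By 1), a consistent assignment has a consistent extension to any larger domain of size at most $d$.

We say that a non-empty $Z\subseteq\Omega_K$ *carries* $\rho$, with domain $I\subseteq K$, if $\zeta$ agrees with $\rho$ throughout $Z$. Once $\rho$ is specified, we put

$$\|Z\|=\sum_{T\subseteq K\setminus I}4^{|T|}\,\big|\mathbb E_Z\,\chi_T(\zeta)\big|.$$

This norm is at least one, and it is multiplicative over products on disjoint sets of edges. A single point, carrying all its values $\zeta_e$, has norm one.

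**Lemma 4:** If $Z\subseteq\Omega$ carries $\rho$, whose domain $I$ has at most $d/3$ edges, then

$$\left|\frac{\nu(Z)}{\mu(Z)}-w(\rho)\right|\le(\|Z\|-1)\max\{w(\rho),2^{-d}\}.$$

**Proof:** Substituting $\rho$ in $\psi$ gives $\sum_{T\subseteq E\setminus I}c_T\chi_T$, with $c_\emptyset=w(\rho)$. If $|T|\le d-|I|$, then $c_T$ is the mean of $\pm w$ over the extensions of $\rho$ to $I\cup T$, so $|c_T|\le w(\rho)$. Otherwise $|c_T|\le2^{|I|}\le4^{|T|}2^{-d}$. Now average over $Z$.

Q.E.D.

A rectangle $X\times Y\subseteq\Omega_K$ carrying $\rho$, with domain $I$, is *spread* if:

- the pointers in $I$ are constant on $X$;
- for each $T\subseteq K\setminus I$, every value of $(a_e)_{e\in T}$ has probability at most $M^{-|T|/2}$ in $X$.

**Lemma 5:** If $X\times Y$ is spread and $Y$ has density $\alpha$ among all table vectors on $K$, then

$$\|X\times Y\|\ \le\ \mathbb E_{a\in X}\|\{a\}\times Y\|\ \le\ 1+\frac{\alpha^{-1/(6n)}}{n}.$$

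**Proof:** The first inequality is the triangle inequality. For the second, let $f=1_Y/\alpha$ and $\gamma=1/(6n)$. The hypercontractive inequality [18, Chapter 9] states that

$$\sum_S\gamma^{|S|}\hat f(S)^2\le\|f\|_{1+\gamma}^2,$$

and here the right side is at most $\alpha^{-2\gamma}$.

The mean of $\chi_T$ on $\{a\}\times Y$ is the Fourier coefficient $\hat f(\{(e,a_e):e\in T\})$. Different values of the pointers in $T$ give different coefficients. By Cauchy–Schwarz, the absolute value of this coefficient has mean at most $M^{-|T|/4}\gamma^{-|T|/2}\alpha^{-\gamma}$ over $X$. Finally,

$$\sum_{t\ge1}\big(4n\,M^{-1/4}\sqrt{6n}\big)^t\le1/n.$$

Q.E.D.

We now fix the parameters

$$\ell=\lfloor n^{1/20}\rfloor,\qquad m=\ell^8,$$

and split $E$ into $m$ *blocks* of size at most $\lceil n/m\rceil$. For the rest of this section we assume

$$Q:=(2NW+1)^s\le2^{\ell-1}.\tag{6}$$

For a matrix $H$ as in (2), the vector $Hx(\omega)$ is a sum of contributions from the pointers and from the tables of each block. Any partial sum of these contributions takes at most $Q$ values.

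A spread rectangle $R$ on one block, whose assignment has domain $I$, has *order* $\Delta$ if

$$\mu(R)\ge2^{-\Delta}(2\sqrt M)^{-|I|}.$$

Since $\mu(R)\le(2M)^{-|I|}$, this implies $M^{|I|/2}\le2^\Delta$, and therefore

$$|I|\le\Delta,\qquad \mu(R)\ge2^{-3\Delta}.\tag{7}$$

**Lemma 6:** Let $R$ be a spread rectangle of order $\Delta\le6\ell^2$ on one block, carrying $\rho$. Let $H,H'$ be matrices as in (2). Then $R$ can be partitioned into at most $2^{4\ell}$ rectangles, called *pieces*, on each of which the contributions of the block to $Hx$ and $H'x$ are constant. Some of the pieces are called *ordinary*, and the following hold, with norms taken relative to $\rho$.

1) $\sum_Z\mu_R(Z)\|Z\|\le1+2/n$, where the sum is over all pieces.

2) Each ordinary piece $Z$ has $\|Z\|\le1+1/(\ell m)$ and $\mu_R(Z)\ge2^{-5\ell}$. The other pieces have total $\mu_R$-measure $o(1/m)$.

3) Let $Z$ be ordinary, and let $\sigma$ be a consistent extension of $\rho$ to at most $d/3$ edges of $E$. Then $Z$ contains a spread rectangle of order $\Delta+6\ell$ carrying an extension $\rho'$ of $\rho$, such that $\sigma\cup\rho'$ is a consistent assignment.

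**Proof:** Write $R=X\times Y$, and let $I$ be the domain of $\rho$. Partition each of $X$ and $Y$ into at most $Q^2$ classes, according to its two contributions. Split each product $X'\times Y'$ of classes in two, according to whether the pointer vector $a$ satisfies

$$\|\{a\}\times Y'\|\le1+1/(\ell m).\tag{8}$$

This gives at most $2Q^4\le2^{4\ell}$ pieces. A piece is ordinary if it satisfies (8) and has $\mu_R$-measure at least $2^{-5\ell}$.

Let $\alpha$ be the density of $Y$, and let $p_i$ be the relative sizes of its classes. With $\gamma=1/(6n)$, Hölder's inequality and (7) give

$$\sum_ip_i(p_i\alpha)^{-\gamma}\le(Q^2/\alpha)^\gamma\le2.$$

By Lemma 5, the left side of (8) therefore has mean at most $1+2/n$ over $R$. This proves 1). By Markov's inequality, the pieces that are not ordinary have measure at most $2\ell m/n+2^{-\ell}=o(1/m)$. This proves 2).

For 3), write $Z=X''\times Y'$. Choose a maximal set $I'$ of edges in the block, disjoint from $I$, on which some value of the pointers has probability at least $M^{-|I'|/2}$ in $X''$. The empty set qualifies, so $I'$ exists. Restrict $X''$ to that value. By maximality, the remaining pointers satisfy the condition for being spread.

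Extend $\sigma$ consistently to $I'$, and restrict $Y'$ so that $\zeta$ takes the prescribed values on $I'$. By (8) and Fourier inversion, a fraction at least $2^{-|I'|-1}$ of $Y'$ remains. The resulting rectangle has measure at least $2^{-5\ell-1}(2\sqrt M)^{-|I'|}\mu(R)$, as required.

Q.E.D.

A *box* $B\subseteq\Omega$ is a product of one factor for each block, with these properties:

- at most $3\ell^7$ blocks are *frozen*, and their factors are single points, carrying all their values $\zeta_e$;
- the other blocks are *free*, and their factors are spread rectangles of order $6\ell^2$;
- the union $\rho_B$ of the assignments carried by the factors is consistent.

By (7), the domain of $\rho_B$ has size $o(n)$, and the product of the free factors has measure at least $2^{-18\ell^{10}}\ge2^{-n}$. Lemmas 4 and 5 give

$$\nu(B)=(1+o(1))\,w(\rho_B)\,\mu(B).\tag{9}$$

Put $\nu_B(Z)=\nu(Z\cap B)/\nu(B)$. Call $Z\subseteq B$ *simple* if it is a union of parts of a partition of $B$ into at most $2^{\sqrt n}$ rectangles. Put $\varepsilon=2^{-d/2}$.

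**Lemma 7:** Let $B$ be a box.

1) Let $B'$ be the product of some or all of its factors. Any rectangle in $B'$ can be partitioned into spread rectangles and a remainder of measure at most $2^{1-3n}\mu(B')$. Each of these spread rectangles carries an assignment with domain of size $o(n)$, extending that of $B'$, and has norm at most $1+2/n$.

2) If $Z$ is simple, then $\nu_B(Z)\ge-\varepsilon$.

3) If $Z$ is simple and $\operatorname{conv}x(Z)$ misses the relaxation $P$ of $(\mathrm{IP}_n)$, then $\nu_B(Z)\le\varepsilon$.

**Proof:** 1) Frozen blocks play no part, so we measure densities on the free blocks. Let $X\times Y$ be the rectangle.

Suppose that what remains of $X$ is at least a fraction $2^{-3n}$ of the pointer set of $B'$. Choose a maximal set $I'$ outside the domain of $\rho_B$, and a value of its pointers with probability at least $M^{-|I'|/2}$ in what remains. Remove the part having that value, and repeat. Each removed part has density at least $2^{-4n}M^{-|I'|/2}$ and at most $M^{-|I'|}$. Hence $|I'|\le8n/\log_2M=o(n)$.

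For each part, split $Y$ according to the values of $\zeta$ on $I'$. Discard the classes that are less than a fraction $2^{-4n}$ of the table set of $B'$. The total remainder is as stated. The surviving rectangles are spread and their table sets have density at least $2^{-5n}$, so Lemma 5 bounds their norms.

2) Apply 1), with $B'=B$, to each rectangle making up $Z$. Since $|\psi|\le2^n$, the remainders contribute at most $2^{-n}\mu(B)$ to $\nu(Z)$ in absolute value. By Lemma 4, a spread rectangle $G$ has $\nu(G)\ge0$ if its assignment is consistent, and $|\nu(G)|\le2^{-d}\mu(G)$ otherwise. Now use (9).

3) It suffices to show that no rectangle $G$ in the preceding decomposition has a consistent assignment. If one did, we claim that the barycenter of $x(G)$ would lie in $P$, contrary to the hypothesis.

The barycenter satisfies (4) and the bounds on the variables. Consider a clause (5). If all three of its edges are in the domain of the assignment, every point of $x(G)$ satisfies the clause, by Lemma 3(3). Otherwise one of its edges has a pointer that takes the value named in the clause with probability at most $M^{-1/2}\le1/2$. The four pointer literals of that edge then have mean sum at least one.

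Q.E.D.

## Section 2. The Main Result

**Theorem 8:** For all sufficiently large members of the family, every $(s,W)$-refutation of $(\mathrm{IP}_n)$, of any length, satisfies

$$s\log_2(2NW+1)\ \ge\ N^{1/270}.$$

The idea is as follows. We stop the refutation when it has excluded half of a box. Its next small advance is the exclusion of a much smaller box, while almost everything else keeps its status. We repeat this $\ell$ times inside the smaller boxes. At a suitable moment, the memory must then reflect all $\ell$ unfinished tasks, and this forces $2^\ell$ different values of $H_tx$. This last step resembles Beigel's proof [4] that decision lists need large weights.

**Proof:** Since $N\le4n^{13}$, we have $\ell-1\ge N^{1/270}$. So it suffices to obtain a contradiction from a refutation satisfying (6). Put

$$\theta=2^{-\ell^2},\qquad\delta=2^{-\ell^4},\qquad q=\ell^5,\qquad U_t=\{\omega\mid x(\omega)\notin S_t\}.$$

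A box is *swept* during $[t_0,t_1]$, where $t_0<t_1$, if it is disjoint from $U_{t_0}$ and contained in $U_{t_1}$. The box $B_1=\Omega$ has factors of order zero and is swept during the whole refutation.

We first construct boxes $B_1\supseteq\dots\supseteq B_{\ell+1}$, swept during nested intervals. The free factors of $B_j$ will have order $6\ell(j-1)$, and at most $3\ell^6(j-1)$ of its blocks will be frozen. Suppose that $j\le\ell$ and that $B=B_j$ is swept during $[t_0,t_1]$.

*Choice of the interval.* Put $\varphi(t)=\nu_B(U_t)$, so that $\varphi(t_0)=0$ and $\varphi(t_1)=1$. The differences between any two sets $U_t\cap B$ are simple, since they are unions of parts of a partition into at most $Q^4$ rectangles. By (3) and Lemma 7,

$$\varphi(t+1)-\varphi(t)\le2\varepsilon.$$

Let $\tau_j$ be the last time in $[t_0,t_1]$ with $\varphi\le1/2$, and put $V_j=U_{\tau_j}$. Then $\nu_B(V_j)=1/2+o(1)$.

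Let $\tau'_j$ be the first later time $t$ with $\nu_B(U_t\triangle V_j)\ge\delta$. The time $t_1$ satisfies this inequality, so $\tau'_j\le t_1$. Put $V'_j=U_{\tau'_j}$. Since $\varphi(\tau'_j)>\varphi(\tau_j)$, we have $\nu_B(V'_j\setminus V_j)>\nu_B(V_j\setminus V'_j)$. Therefore

$$\nu_B(V'_j\setminus V_j)\ge\delta/2,\tag{10}$$

$$\nu_{B_j}(U_t\triangle V_j)<\delta\qquad\text{for }\tau_j\le t<\tau'_j.\tag{11}$$

*Choice of a cell.* Apply Lemma 6 to each free factor of $B$, with the matrices of times $\tau_j$ and $\tau'_j$. A *cell* is a product of one piece from each free block with the frozen points. Membership in $V_j$ and in $V'_j$ is constant on each cell.

We use two product distributions on cells. Under $\pi$, each piece is drawn according to its measure, conditioned on being ordinary. Under $\hat\pi$, each piece $Z$ is drawn with probability proportional to $\mu(Z)\|Z\|$. By Lemma 6, both are within total variation $o(1)$ of the distribution given by $\mu_B$. Moreover, under $\hat\pi$ any given block has a non-ordinary piece with probability $o(1/m)$.

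Lemma 6(1) also gives

$$\sum_c\mu_B(c)\|c\|\le(1+2/n)^m=1+o(1).$$

Hence, by Lemma 4 and (9),

$$\nu_B(c)\le2\hat\pi(c)\ \text{ for every cell }c,\qquad\sum_c|\nu_B(c)-\mu_B(c)|=o(1).\tag{12}$$

In particular, $\pi(V_j)=1/2+o(1)$.

Let $J$ be a set of at most $\ell$ free blocks on which the cell $c$ has ordinary pieces, and write $c_J$ for those pieces. Call $J$ *low* for $c$ if $\pi(V_j\mid c_J)<\theta$, and *high* if $\pi(V_j\mid c_J)>1-\theta$. The empty set is neither.

For each $J$, the cells in $V_j$ for which $J$ is low have $\pi$-probability at most $\theta$. So the $\pi$-probability of having some low set is at most

$$1-\pi(V_j)+(m+1)^\ell\theta=1/2+o(1).$$

Its $\hat\pi$-probability is then at most $2/3$. The same holds for high sets.

Reimer's inequality [20] states the following for two events in a finite product probability space. The probability that they are forced by the values on two disjoint sets of coordinates is at most the product of their probabilities. By induction, a cell has $q$ pairwise disjoint low sets with $\hat\pi$-probability at most $(2/3)^q$, and likewise for high sets. The probability of having $q$ or more non-ordinary pieces is at most $(m\cdot o(1/m))^q\le(2/3)^q$.

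By (12), the cells with any of these three properties have total $\nu_B$-measure at most $6(2/3)^q\le\delta/4$. By (10), there is therefore a cell $c^j\subseteq V'_j\setminus V_j$ with none of them, such that

$$\nu_B(c^j)\ge(\delta/4)\,\mu_B(c^j).\tag{13}$$

Let $\Theta_j$ consist of the blocks where $c^j$ is not ordinary, the blocks in a maximal disjoint family of its low sets, and the blocks in a maximal disjoint family of its high sets. Then $|\Theta_j|\le q+2q\ell\le3\ell^6$. By maximality, every set $J$ of at most $\ell$ free blocks that avoids $\Theta_j$ satisfies

$$\theta\le\pi(V_j\mid c^j_J)\le1-\theta.\tag{14}$$

*Choice of the next box.* Partition $c^j$ according to the exact pointers and tables on the blocks of $\Theta_j$. Each part carries $\rho_B$ together with its values of $\zeta$ on those blocks, and has norm at most $(1+1/(\ell m))^m\le2$. If all these assignments were inconsistent, Lemma 4 and (9) would give $\nu_B(c^j)\le2^{1-d}\mu_B(c^j)$, contrary to (13).

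Choose a part with a consistent assignment, and freeze the blocks of $\Theta_j$ accordingly. Apply Lemma 6(3) to the pieces of $c^j$ in the other free blocks, one after another. The assignment stays consistent, and its domain has size $o(n)$ throughout. We obtain a box $B_{j+1}\subseteq c^j$ with the required parameters. It is swept during $[\tau_j,\tau'_j]$, and $\rho_{B_{j+1}}$ extends $\rho_{B_j}$.

This completes the construction. Put $t^*=\tau_\ell$, and write $U=U_{t^*}$ and $H=H_{t^*}$. The intervals are nested and $\tau_\ell<\tau'_\ell$. So (11) holds at time $t^*$ for every $j$.

*One decisive block at each level.* We choose distinct blocks $k_\ell,\dots,k_1$, in this order, with $k_j$ free in $B_j$.

At level $j$, the set $J=\{k_{j+1},\dots,k_\ell\}$ consists of blocks free in $B_{j+1}$, so (14) applies. Draw two cells independently from the distribution $\pi$ of level $j$, conditioned on $c^j_J$. They differ in membership of $V_j$ with probability at least $2\theta(1-\theta)\ge\theta$. Pass from one to the other, one block at a time. For some free block $k_j\notin J$, redrawing that block alone changes membership with probability at least $\theta/m$.

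Let $B'_j$ be the product of the factors of $B_j$ outside the blocks $k_j,\dots,k_\ell$. By averaging, there are ordinary pieces $R_j^0,R_j^1$ of block $k_j$, and a set $L_j\subseteq B'_j$, with

$$\big(R_j^0\times c^j_J\times L_j\big)\cap V_j=\emptyset,\qquad R_j^1\times c^j_J\times L_j\subseteq V_j.\tag{15}$$

Here $L_j$ is a union of products of ordinary pieces and frozen points. Its $\pi$-probability is at least $\theta/(2m)$, so

$$\mu(L_j)\ge\frac{\theta}{4m}\,\mu(B'_j).\tag{16}$$

Starting from $\rho_{B_{\ell+1}}$, apply Lemma 6(3) to the $2\ell$ pieces $R_j^i$ in turn. We obtain spread rectangles of order $6\ell^2$ inside them. Their assignments are all contained in one consistent assignment $\rho^*$, which extends $\rho_{B_{\ell+1}}$.

Apply Lemma 6 to each of these rectangles, with both matrices equal to $H$, and choose an ordinary piece $F_j^i\subseteq R_j^i$. By (7), it has measure at least $2^{-19\ell^2}$. Its norm, relative to the assignment of the rectangle, is at most $1+1/(\ell m)$. The contribution of block $k_j$ to $Hx$ is a constant vector $g_j^i$ on $F_j^i$.

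The $2^\ell$ sums $g_1^{i_1}+\dots+g_\ell^{i_\ell}$ take at most $Q<2^\ell$ values, so two of them coincide. Let $j$ be the first index at which the two choices differ, and cancel the earlier terms. We get products

$$F^0=F_j^0\times F_{j+1}^{i_{j+1}}\times\dots\times F_\ell^{i_\ell},\qquad F^1=F_j^1\times F_{j+1}^{i'_{j+1}}\times\dots\times F_\ell^{i'_\ell}$$

that make the same contribution to $Hx$.

Consequently, for each $\omega\in L_j$, the set $(F^0\cup F^1)\times\{\omega\}$ lies either wholly inside $U$ or wholly outside it. Let $L^0$ consist of the points $\omega$ of the first kind, and $L^1$ of those of the second. The factors of $F^0$ and $F^1$ after the first lie in the corresponding factors of $B_{j+1}\subseteq c^j$. So (15) gives

$$Z:=(F^0\times L^0)\cup(F^1\times L^1)\ \subseteq\ (U\triangle V_j)\cap B_j.\tag{17}$$

*The set $Z$ is too large.* Write $\lambda=\mu(B'_j)$ and $w_j=w(\rho_{B_j})\ge1$. Let $\sigma_0,\sigma_1$ be the assignments carried by $F^0,F^1$, and put $\sigma=\sigma_0\cup\sigma_1\subseteq\rho^*$. By (7), the domain of $\sigma$ has at most $12\ell^3$ edges.

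Split each product making up $L_j$ into at most $Q^2$ rectangles, according to its contributions to $Hx$. There are at most $2^{\sqrt n}$ rectangles in all, and each lies in $L^0$ or in $L^1$. Apply Lemma 7(1) to each. We obtain spread rectangles $G$, carrying assignments $\rho_G$, and a total remainder of measure at most $2^{-2n}\lambda$. Put

$$\Sigma=\sum_G\mu(G)\,w(\sigma\cup\rho_G).$$

To bound $\Sigma$ from below, let $F$ be the set of all points on the blocks $k_j,\dots,k_\ell$ at which $\zeta$ extends $\sigma$. It carries $\sigma$ and has norm one. We estimate $\nu(F\times L_j)$ in two ways by Lemma 4.

First use the products of ordinary pieces that make up $L_j$. After multiplication by $F$, each has norm $1+o(1)$ and carries $\sigma\cup\rho_{B_j}$, which is consistent. Then use the rectangles $G$. With Lemma 3(2), the two estimates give

$$\tfrac12w_j\,\mu(L_j)\ \le\ \frac{\nu(F\times L_j)}{\mu(F)}\ \le\ 2\Sigma+2^{1-d}\lambda.$$

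By (16), it follows that

$$\Sigma\ge\frac{\theta}{20m}\,w_j\lambda.\tag{18}$$

Next, Lemma 3(1) gives $w(\sigma_i\cup\rho_G)\ge2^{-12\ell^3}w(\sigma\cup\rho_G)$ for $i=0,1$. Also $\mu(F^i)\ge2^{-19\ell^3}$ and $\|F^i\times G\|\le3/2$. Apply Lemma 4 to $F^i\times G$ for each $G\subseteq L^i$, and sum. Using (18), and $\nu(B_j)\le2w_j\lambda$ from (9), we obtain

$$\nu(Z)\ \ge\ 2^{-31\ell^3-1}\,\Sigma-2^{1-d}\lambda\ \ge\ 2^{-32\ell^3}\nu(B_j).\tag{19}$$

Finally, the rest of $(U\triangle V_j)\cap B_j$ is simple. To see this, refine the cells of level $j$ by the pointer and table contributions to $Hx$, and by membership in the pointer and table sets of the factors of $F^0$ and $F^1$. This gives at most $2^{4\ell m}Q^2\,16^\ell\le2^{\sqrt n}$ rectangles. By (17), (19) and Lemma 7(2),

$$\nu_{B_j}(U\triangle V_j)\ \ge\ 2^{-32\ell^3}-\varepsilon\ >\ \delta.$$

This contradicts (11).

Q.E.D.

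The following remarks indicate the scope of Theorems 1 and 8.

**Remark 1:** The proof of Theorem 8 places no bound on right-hand sides or multipliers, and it does not require the inferences to be efficiently checkable. It does require that the remembered linear forms involve only the variables of $(\mathrm{IP}_n)$. We have made no attempt to optimize the exponent, and we do not know whether a bound of order $N$, up to logarithmic factors, holds for some family.

**Remark 2:** Theorem 1 also proves strict bounds on an objective, if the negation of the bound is adjoined as a row. It does not extend to the exact derivation of all valid inequalities.

To see this, take an unsatisfiable set of clauses of width three in zero-one variables $x$. Add a continuous variable $\eta\ge0$, and for each clause impose the row saying that $\eta$ is at most the sum of its literals. The inequality $\eta\le0$ is valid.

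Any valid inequality has the form $\lambda\eta\le g(x)$, with $g\ge0$ on the unit cube. Associate with it the face $\{g=0\}$ of the cube if $\lambda>0$, and the empty set otherwise. Suppose that a cut with face $\Phi$ is derived from the disjunction on $x_j$, and consider a non-empty half $\Phi\cap\{x_j=i\}$. Its barycenter, with a small $\eta>0$, violates the cut. It therefore violates a row or a retained cut, whose face contains the barycenter and hence the whole half.

Faces correspond to the clauses they falsify. So a derivation of $\eta\le0$ with $s$ retained cuts yields a resolution refutation storing $s+O(1)$ clauses. For the parity equations on expanders this requires $s=\Omega(n)$ by [1], [8], whatever the coefficients.

We end by stating the consequence of Theorem 8 for the usual cutting-plane rules.

**Corollary 9:** Let $n$ be sufficiently large. Every refutation of $(\mathrm{IP}_n)$ by the steps of Lemma 2, with $s$ retained inequalities and integer coefficients of absolute value at most $W$, satisfies

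$$(s+2)\log_2(2NW+1)\ge N^{1/270}.$$

In particular:

1) If $W\le2^{N^{1/600}}$, then $s\ge N^{1/600}$. This applies to Cutting Planes, to the rules of Jeroslow and Blair, and to any mixture of them.

2) Jeroslow's rules refute $(\mathrm{IP}_n)$ with one retained cut. But for each fixed $s$, every refutation by these rules with $s$ retained cuts, written with integer coefficients, contains a coefficient of $\Omega(N^{1/270})$ bits.

**Proof:** The displayed inequality follows from Lemma 2 and Theorem 8. Under the hypothesis of 1) we have $\log_2(2NW+1)\le2N^{1/600}$, and 1) follows since $1/270>2/600$. Part 2) follows from Theorem 1 and the displayed inequality.

Q.E.D.

### References

1. M. Alekhnovich, E. Ben-Sasson, A.A. Razborov and A. Wigderson, "Space Complexity in Propositional Calculus," SIAM Journal on Computing 31 (2002).
2. E. Balas, "Disjunctive Programming: Properties of the Convex Hull of Feasible Points," Discrete Applied Mathematics 89 (1998). First issued as a Carnegie-Mellon report, 1974.
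3. A. Basu, M. Conforti, M. Di Summa and H. Jiang, "Complexity of Branch-and-Bound and Cutting Planes in Mixed-Integer Optimization," arXiv:2003.05023.
4. R. Beigel, "Perceptrons, PP, and the Polynomial Hierarchy," Computational Complexity 4 (1994).
5. C.E. Blair, "Two Rules for Deducing Valid Inequalities for 0-1 Problems," SIAM Journal on Applied Mathematics 31 (1976).
6. V. Chvátal, "Edmonds Polytopes and a Hierarchy of Combinatorial Problems," Discrete Mathematics 4 (1973).
7. S.F. de Rezende, O. Meir, J. Nordström, T. Pitassi, R. Robere and M. Vinyals, "Lifting with Simple Gadgets and Applications to Circuit and Proof Complexity," arXiv:2001.02144.
8. J.L. Esteban and J. Torán, "Space Bounds for Resolution," Information and Computation 171 (2001).
9. N. Galesi, P. Pudlák and N. Thapen, "The Space Complexity of Cutting Planes Refutations," 30th Conference on Computational Complexity, 2015.
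10. M. Göös, S. Lovett, R. Meka, T. Watson and D. Zuckerman, "Rectangles Are Nonnegative Juntas," SIAM Journal on Computing 45 (2016).
11. M. Göös and T. Pitassi, "Communication Lower Bounds via Critical Block Sensitivity," SIAM Journal on Computing 47 (2018).
12. M. Göös, T. Pitassi and T. Watson, "Query-to-Communication Lifting for BPP," SIAM Journal on Computing 49 (2020).
13. D. Grigoriev, "Linear Lower Bound on Degrees of Positivstellensatz Calculus Proofs for the Parity," Theoretical Computer Science 259 (2001).
14. T. Huynh and J. Nordström, "On the Virtue of Succinct Proofs: Amplifying Communication Complexity Hardness to Time-Space Trade-offs in Proof Complexity," 44th ACM Symposium on Theory of Computing, 2012.
15. R.G. Jeroslow, "Cutting-Planes for Complementarity Constraints," Management Sciences Research Report No. 394, Carnegie-Mellon University, June 1976.
16. P.K. Kothari, R. Meka and P. Raghavendra, "Approximating Rectangles by Juntas and Weakly-Exponential Lower Bounds for LP Relaxations of CSPs," 49th ACM Symposium on Theory of Computing, 2017.
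17. M. Morgenstern, "Existence and Explicit Constructions of q+1 Regular Ramanujan Graphs for Every Prime Power q," Journal of Combinatorial Theory, Series B 62 (1994).
18. R. O'Donnell, Analysis of Boolean Functions, Cambridge University Press, 2014.
19. R. Raz and P. McKenzie, "Separation of the Monotone NC Hierarchy," Combinatorica 19 (1999).
20. D. Reimer, "Proof of the van den Berg–Kesten Conjecture," Combinatorics, Probability and Computing 9 (2000).
21. K. Sheshadri, "Exponential Lower Bounds for DAG-like Lovász–Schrijver Proofs with Squares," arXiv:2607.23471.
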